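\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\hr}{\hat{r}}
\newcommand{\cset}{\widehat{C}}
\newcommand{\trans}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

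\title{The Additive Price of Honest Confidence Sets\\ in Gaussian Regression with Known Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An honest confidence ball for the mean of $n$ Gaussian observations has a normalized squared radius at least of order $n^{-1/2}$. For Stein estimates, this amount is all that needs to be added to the loss. We prove that the same additive amount suffices for every estimator, provided that the variance is known and the ball may be randomized and recentered. Given any estimator and any $\delta>0$, there is a ball with coverage $1-\alpha$ over all of $\R^n$ such that, for every mean and every threshold $t$, the probability that the loss is at most $t$ while the squared radius exceeds $t+K$ is at most $\delta$. For fixed $\delta<1/2$ and $e^{-n}\le\alpha\le0.1$, the smallest $K$ that works for all estimators is of exact order $\sigma^2\min\{1,n^{-1/2}\log(1/\alpha)\}$. For a general quadratic loss and fixed $\alpha$, it is of the order of $\sigma^2$ times the Frobenius norm of the loss matrix. The threshold cannot be replaced by the realized loss. Our construction dilates the residual around each candidate mean. It is explicit when the radius is judged under a given prior, and the uniform result follows by a nonconstructive minimax argument. In sparse regression with an arbitrary design, it allows $M$ candidate models to be selected from the same data, at an additive cost of order $n^{-1/2}\log(eM)$.

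{\em Keywords}: adaptive confidence set, honesty, minimax theorem, sparse linear regression, Stein estimate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the Gaussian regression model
\begin{align}\label{eq:model}
y=\mu+\veps,\qquad \veps\sim\dnorm_n(0,\sigma^2\bfI_n),
\end{align}
where $\sigma^2$ is known. The main example is $\mu=X\beta$ with a fixed design $X\in\R^{n\times p}$ of rank $n$, so that $\mu$ ranges over $\R^n$. For a nonzero positive semidefinite matrix $B$, let $\|x\|_B^2=x^\trans Bx$. The loss of an estimator $\hmu$ is $L=\|\hmu-\mu\|_B^2$, and a ball is a set $\cset=\{\theta:\|\theta-\hat c\|_B\le\hr\}$ with a data-dependent center and radius. The choice $B=\bfI_n/n$ gives the normalized Euclidean ball, and other choices give ellipsoids. A ball is honest at level $1-\alpha$ if
\begin{align}\label{eq:honest}
\inf_{\mu\in\R^n}\Prob_\mu\{\mu\in\cset\}\ge1-\alpha .
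\end{align}
The center of an honest ball is an estimator whose loss is at most $\hr^2$ with probability $1-\alpha$. Constructing confidence sets is therefore at least as hard as estimation. This paper asks how much harder it is.

Take $B=\bfI_n/n$ for the moment. \citet{Li89} proved that $\hr^2$ cannot be of smaller order than $n^{-1/2}$ at any $\mu$. He also showed that the loss of the Stein estimate associated with a linear smoother can be estimated with an error of that order. For these estimators, honesty costs an additive $n^{-1/2}$ in the squared radius and nothing else. Risk estimation has since been used for modulation estimators \citep{Beran98}, and the second order Stein formula of \citet{Bellec21} extends it to Lipschitz estimators such as the lasso. That formula involves the gradient of the estimator, so it does not cover best subset selection or least squares after model selection. Other constructions attain the best rate up to a constant factor for particular families of models \citep{Baraud04,Cai06,Nickl13}. Adaptive credible balls have been shown to cover after inflation, under restrictions on $\mu$ \citep{Szabo15,Belitser20}.

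The standard way to handle a general estimator is to split the sample \citep{Robins06}. \citet{Zhou19} select a set of strong signals on one half of the data. On the other half they combine a projection onto the selected variables with Li's Stein estimate for the remainder. Their guarantee for a choice among $M$ candidate sets multiplies the term $n^{-1/2}$ by $M^{1/4}$. For a fixed design one can split the noise instead, using the independent vectors $y+a\xi$ and $y-\xi/a$, where $\xi$ is an artificial copy of $\veps$ \citep{Nemirovski00,Leiner21,Oliveira21}. Either kind of splitting applies the estimator to a noisier problem. This matters most where the weak and the strong signals are barely separated, since a slight increase in the noise can then destroy the selection. To keep the law of $y+a\xi$ close to that of $y$, we need $a^2\ll n^{-1/2}$. The $\chi^2$ margin for the second vector, which is of order $a^{-2}n^{-1/2}$, then exceeds the squared radius of the naive ball around $y$.

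We show that Li's additive term is the whole price of honesty for every estimator. Given any measurable $\hmu$ and any $\alpha,\delta\in(0,1)$, there is an honest ball such that
\begin{align}\label{eq:main}
\Prob_\mu\{L\le t,\ \hr^2>t+K\}\le\delta\qquad\text{for all }\mu\in\R^n\text{ and }t\ge0,
\end{align}
where $K$ is a universal constant times $\sigma^2\|B\|_F\,\delta^{-1}\log\{e/(\alpha\delta)\}$. Note that $\|B\|_F=n^{-1/2}$ when $B=\bfI_n/n$. In particular,
\begin{align}\label{eq:cdf}
\Prob_\mu\{\hr^2\le t+K\}\ge\Prob_\mu\{L\le t\}-\delta\qquad\text{for all }\mu\in\R^n\text{ and }t\ge0 .
\end{align}
Thus every probability bound on the loss of an estimator becomes a bound on the squared radius of an honest ball. The noise level is unchanged, and so are the leading constant and all further terms of larger order than $K$. The ball may be randomized, and its center is in general different from $\hmu$. For uniformity in $\mu$ we use a minimax argument, so \eqref{eq:main} is an existence theorem.

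The result is sharp in three respects, for fixed $\delta<1/2$ and $\alpha\le0.1$. First, $\sigma^2\|B\|_F$ is the right order for every $B$ when $\alpha$ is fixed. Second, for Euclidean balls the factor $\log(1/\alpha)$ is necessary until $K$ reaches the order of $\sigma^2$. This differs from the factor $\sqrt{\log(1/\alpha)}$ familiar from $\chi^2$ bounds for fixed models \citep{Baraud04}. Third, the fixed threshold $t$ in \eqref{eq:main} cannot be replaced by the realized loss $L$.

Section~\ref{sec:method} develops the construction and applies it to sparse regression. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the Appendix.

Throughout, estimators and balls may use auxiliary randomness, independent of the data and of each other. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle x,z\rangle_B=x^\trans Bz$, and $\phi$ for the standard Gaussian density. The letters $C,C_1,c_0,\ldots$ denote positive universal constants.

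\section{The dilation method}\label{sec:method}

We first construct, for any prior $\pi$, a ball that is honest over $\R^n$ and satisfies \eqref{eq:main} on average over $\pi$. The prior is removed in Section~\ref{sec:uniform}. In Sections~\ref{sec:prelim}--\ref{sec:radius} we rescale so that
\begin{align}\label{eq:scale}
\sigma=1,\qquad \|B\|_F=1 .
\end{align}

\subsection{Preliminaries}\label{sec:prelim}

Let $\pi$ be any probability measure on $\R^n$. Denote the marginal density of $y$ by $m(y)=\int\phi(y-\mu)\pi(d\mu)$, the posterior by $\Pi_y$, and the posterior mean by $\bmu(y)$. For a candidate mean $\mu$ and $|u|\le1/2$, dilating the residual gives the point
\[
y_\mu^u=y+uB(y-\mu).
\]
The analysis is organized around
\begin{align}\label{eq:D}
D(u)=D(u;\mu,y)=\langle y-\mu,\ \bmu(y_\mu^u)-\mu\rangle_B .
\end{align}
At the true mean, $D(0)$ is the inner product of the noise with the error of the posterior mean. Put
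\[
\Lambda(u)=\Lambda(u;\mu,y)=\log\int\exp\{u\langle y-\mu,\theta-\mu\rangle_B\}\,\Pi_y(d\theta).
\]
Tilting $\Pi_y$ by this exponential gives the posterior at $y_\mu^u$, so $D=\Lambda'$. Since $\Lambda$ is convex and $\Lambda(0)=0$, the function $D$ is nondecreasing and
\begin{align}\label{eq:convex}
\Lambda(u)\le uD(u)\qquad\text{for both signs of }u .
\end{align}

\subsection{Method of construction}\label{sec:construction}

To test whether $\theta$ is the true mean, we use the statistic
\begin{align}\label{eq:evalue}
E_u(\theta;y)=\det(\bfI_n+uB)\int\frac{\phi(y_\mu^u-\theta)}{\phi(y-\theta)}\,
\frac{\phi(y_\mu^u-\mu)}{m(y_\mu^u)}\,\pi(d\mu).
\end{align}
Fix $\alpha,\delta\in(0,1)$ and an integer $M\ge1$, the number of estimators with which the ball will be compared. For $j=0,1,\ldots$, set
\begin{align}\label{eq:tuning}
\ell=8+\log\frac{M}{\alpha\delta},\qquad
\ell_j=\Big(\frac98\Big)^j\ell,\qquad
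u_j=\Big(\frac34\Big)^j\frac{\delta}{60},\qquad
b_j=\frac{\ell_j}{u_j}=\Big(\frac32\Big)^j\frac{60\ell}{\delta}.
\end{align}
Our confidence set is
\begin{align}\label{eq:set}
S_\pi(y)=\left\{\theta\in\R^n:\ \|y-\theta\|_B^2\le\tr B+4\ell,\quad
E_{u_j}(\theta;y)\le e^{\ell_j}\text{ for all }j\ge0\right\}.
\end{align}

\begin{lemma}\label{lm:honest}
For every prior $\pi$, every $\theta\in\R^n$ and every $0<u\le1/2$, we have $\E_\theta E_u(\theta;y)=1$. The set $S_\pi(y)$ is convex, and $\Prob_\theta\{\theta\in S_\pi(y)\}\ge1-\alpha$.
\end{lemma}

Coverage therefore does not depend on the prior being correct. Inverting a nonnegative statistic of mean one by Markov's inequality is a familiar device; see, for example, \citet{Wasserman20}. The dilation in \eqref{eq:evalue} is what gives control of the radius. Define
\[
\rho(y)=\inf_{c\in\R^n}\ \sup_{\theta\in S_\pi(y)}\|\theta-c\|_B ,
\]
where the supremum over the empty set is zero. Let $\cset_\pi$ be a ball that contains $S_\pi(y)$ and has $\hr_\pi^2\le\rho^2(y)+1$. A measurable choice is given in the proof of Theorem~\ref{thm:prior}.

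\subsection{Adaptation of the radius}\label{sec:radius}

In this subsection $\mu\sim\pi$ is independent of $\veps$, the symbol $\Prob$ refers to their joint law, and $D(u)$ is evaluated at $(\mu,y)$. The same function $D$ bounds the loss of every estimator from below and our radius from above.

\begin{lemma}\label{lm:sandwich}
Let $\zeta=\|\veps\|_B^2-\tr B+1+\|B\veps\|^2$. For every estimator $\hmu$ and every $j\ge0$,
\begin{align}
&\Prob\left\{\|\hmu-\mu\|_B^2<D(-u_0)-b_0\right\}\le e^{-\ell},\label{eq:below}\\
&\Prob\left\{S_\pi(y)\ne\varnothing,\ \rho^2(y)>2D(u_j)-D(-u_j)+5b_j+4\ell+\zeta\right\}\le e^{-\ell_j}.\label{eq:above}
\end{align}
\end{lemma}

The gap between the two bounds is governed by $D(u)-D(-u)$, which can be large when the posterior mean is unstable. However, a small dilation hardly changes the law of the noise. The variables $D(-u)\le D(u)$ are thus ordered and have almost the same distribution, so they seldom lie on opposite sides of a level that is fixed in advance.

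\begin{lemma}\label{lm:cross}
Let $\tau$ be a real random variable such that $(\mu,\tau)$ is independent of $\veps$. For $0<u\le1/2$,
\[
\Prob\{D(-u)\le\tau,\ D(u)\ge\tau+1\}\le6u .
\]
\end{lemma}

We apply this lemma to a geometric sequence of levels, using a smaller dilation for levels farther below the threshold of interest. The error probabilities are then summable, and no factor $\log n$ arises.

\begin{theorem}\label{thm:prior}
Assume \eqref{eq:model} and \eqref{eq:scale}. For every prior $\pi$, the ball $\cset_\pi$ is honest in the sense of \eqref{eq:honest}. For any estimators $\hmu_1,\ldots,\hmu_M$ and any real random variable $T$ such that $(\mu,T)$ is independent of $\veps$,
\[
\Prob\left\{\min_{i\le M}\|\hmu_i-\mu\|_B^2\le T,\ \ \hr_\pi^2>T+1400\,\ell/\delta\right\}\le\delta .
\]
\end{theorem}

\begin{remark}
The ball $\cset_\pi$ depends neither on the estimators nor on $T$. Under any prior, a single honest ball therefore competes with the best estimator for each quantile of the loss.
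\end{remark}

\begin{remark}
The proof treats the true mean as a draw from the posterior and uses convexity of a log-partition function. Both ideas are standard in work on overlap concentration in Bayesian inference, where one averages over an added side channel; see \citet{Barbier21}. Here the fluctuation of the noise norm takes the place of that perturbation, and the model is left unchanged.
\end{remark}

\subsection{Removing the prior}\label{sec:uniform}

Randomized honest balls form a convex set, and the probability in \eqref{eq:main} is linear on this set. Since Theorem~\ref{thm:prior} holds for every joint law of $(\mu,T)$, the classical minimax argument \citep{LeCam55} yields our main result. We state it on the original scale.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} with $\sigma^2$ known. Let $B\neq0$ be positive semidefinite, let $\alpha,\delta\in(0,1)$, and let $\hmu_1,\ldots,\hmu_M$ be arbitrary estimators. Put
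\begin{align}\label{eq:K}
K=\frac{1400\,\sigma^2\|B\|_F}{\delta}\left(8+\log\frac{M}{\alpha\delta}\right).
\end{align}
There exists a randomized ball that is honest in the sense of \eqref{eq:honest} and satisfies
\[
\Prob_\mu\left\{\min_{i\le M}\|\hmu_i-\mu\|_B^2\le t,\ \ \hr^2>t+K\right\}\le\delta
\qquad\text{for all }\mu\in\R^n\text{ and }t\ge0 .
\]
\end{theorem}

Theorem~\ref{thm:main} reduces the optimal size of honest balls to a question about estimation. For $\Theta\subseteq\R^n$, let $q_\gamma(\Theta)$ be the infimum of the $t\ge0$ for which some estimator has $\sup_{\mu\in\Theta}\Prob_\mu\{L>t\}\le\gamma$. Let $q^{\mathrm{hon}}_\gamma(\Theta)$ be the infimum of the $t\ge0$ for which some ball satisfying \eqref{eq:honest} has $\sup_{\mu\in\Theta}\Prob_\mu\{\hr^2>t\}\le\gamma$.

\begin{corollary}\label{cor:minimax}
Let $K$ be given by \eqref{eq:K} with $M=1$. For every $\Theta\subseteq\R^n$ and $\delta<\gamma<1-\alpha$,
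\[
q_{\gamma+\alpha}(\Theta)\le q^{\mathrm{hon}}_\gamma(\Theta)\le q_{\gamma-\delta}(\Theta)+K .
\]
\end{corollary}

No convexity or entropy condition is placed on $\Theta$. If one estimator adapts to a family of classes, the ball of Theorem~\ref{thm:main} adapts to the same family, since it does not depend on the class.

\begin{remark}
The theorem tolerates a relative error of order $n^{-1/2}$ in the variance. Suppose the ball is built for $\sigma_0^2$, while the true variance satisfies $|\sigma^2/\sigma_0^2-1|\le a/\sqrt n\le1/2$. The likelihood ratio then has second moment at most $(1-a^2/n)^{-n/2}\le e^{a^2}$. By the Cauchy--Schwarz inequality, both conclusions hold with the error probabilities $\alpha$ and $\delta$ replaced by $e^{a^2/2}\sqrt\alpha$ and $e^{a^2/2}\sqrt\delta$.
\end{remark}

\subsection{Multiple candidate sets from the same data}\label{sec:regression}

Return to a design matrix $X$ and take $B=\bfI_n/n$. For $A\subseteq\{1,\ldots,p\}$ with $k=\rank(X_A)<n$, let $P_A$ be the projection onto the span of the columns in $A$. Put $y_\perp=y-P_Ay$ and $\mu_\perp=\mu-P_A\mu$. The positive-part version of the projection and shrinkage estimator of \citet{Zhou19}, and its risk under ideal shrinkage, are
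\[
\hmu_A=P_Ay+\left(1-\frac{(n-k)\sigma^2}{\|y_\perp\|^2}\right)_+y_\perp,\qquad
R_A(\mu)=\frac{\sigma^2}{n}\left\{k+\frac{(n-k)\|\mu_\perp\|^2}{(n-k)\sigma^2+\|\mu_\perp\|^2}\right\}.
\]
When $k=n$, set $\hmu_A=y$ and $R_A(\mu)=\sigma^2$.

\begin{corollary}\label{cor:regression}
Let $X$ be any design, and let $\hat A_1,\ldots,\hat A_M$ be candidate sets computed from $(X,y)$ by any rules. Let $K$ be given by \eqref{eq:K} with $\|B\|_F=n^{-1/2}$. There is a randomized honest ball such that, for every $\mu\in\R^n$ and every fixed set $A$,
\[
\Prob_\mu\{\hr^2\le R_A(\mu)+2K\}\ge\Prob_\mu\big\{A\in\{\hat A_1,\ldots,\hat A_M\}\big\}-2\delta .
\]
\end{corollary}

For example, suppose that $\mu=X\beta$ with $\|\beta\|_0=s$, and that the support of $\beta$ is among the candidates with probability $1-\gamma$. Then $\hr^2\le\sigma^2s/n+2K$ with probability at least $1-\gamma-2\delta$. The signals only need to be strong enough for selection on the full data. For fixed $\alpha$ and $\delta$, the cost of the $M$ candidates is of order $\sigma^2n^{-1/2}\log(eM)$.

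\section{Optimality}\label{sec:lower}

Define the price of honesty $K^*(B,\alpha,\delta)$ as the infimum of the $K\ge0$ such that every estimator admits a randomized honest ball satisfying \eqref{eq:cdf}. Since \eqref{eq:cdf} is weaker than \eqref{eq:main}, a lower bound on $K^*$ applies to both.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:model}, $\alpha\le0.1$ and $\delta<1/2$.
\begin{itemize}
\item[(a)] For every $B$, we have $K^*(B,\alpha,\delta)\ge\sigma^2\|B\|_F/2000$.
\item[(b)] For a universal $c_0>0$, we have $K^*(\bfI_n/n,\alpha,\delta)\ge c_0\,\sigma^2\min\{1,\,n^{-1/2}\log(1/\alpha)\}$.
\end{itemize}
Consequently, for $e^{-n}\le\alpha\le0.1$ and up to factors that depend only on $\delta$,
\begin{align}\label{eq:price}
K^*(\bfI_n/n,\alpha,\delta)\asymp\sigma^2\min\left\{1,\ \frac{\log(1/\alpha)}{\sqrt n}\right\}.
\end{align}
\end{theorem}

Part (a) is the testing argument of \citet{Li89}, written for a general quadratic loss. Part (b) has a different source. By \eqref{eq:price}, the price is $o(\sigma^2)$ in this range of levels exactly when $\log(1/\alpha)=o(\sqrt n)$. A $\chi^2$ calculation would suggest the much weaker condition $\log(1/\alpha)=o(n)$.

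The next result explains the role of the threshold in \eqref{eq:main}.

\begin{theorem}\label{thm:pathwise}
Assume \eqref{eq:model}, $B=\bfI_n/n$ and $\alpha\le0.1$. For every $a>0$ and all sufficiently large $n$, there is an estimator such that every honest ball, whatever its center, satisfies
\[
\sup_{\mu\in\R^n}\Prob_\mu\{\hr^2>L+a\sigma^2n^{-1/2}\}\ge1/4 .
\]
\end{theorem}

Both results use a mean vector made of independent blocks, each of which is barely recoverable. Each block is drawn from a random code at the capacity of the Gaussian channel. Such codes pass from recoverable to unrecoverable within a narrow range of noise levels \citep{Merhav10,Polyanskiy10}. We need the following quantitative form of this fact.

\begin{lemma}\label{lm:steep}
For every $d\ge d_0=2^{20}$, there is a finitely supported prior on $\R^d$ with the following properties. Let $y=\mu+\veps$ with $\veps\sim\dnorm_d(0,\bfI_d)$, and put $V(y)=\tr\Cov(\mu\mid y)$. Then
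\[
\E\big[V(y)(\|\veps\|^2-d)\big]\ge c_1d^{3/2},\qquad
\E\Var\big(\|\bmu(y)-\mu\|^2\mid y\big)\ge c_1d^{3/2}.
\]
\end{lemma}

\section{Discussion}\label{sec:discussion}

For Gaussian noise of known variance and quadratic loss, any bound on a quantile of the loss can be turned into a bound on an honest squared radius, at the cost of Li's additive term and a small loss of probability. Smoothness of the estimator, conditions on the design and sample splitting are thus not needed for the existence of a good confidence ball.

Computation is the main question left open. The set \eqref{eq:set} requires posterior integrals, and Theorem~\ref{thm:main} does not identify the priors to be used for a given estimator. We give no efficient algorithm, and the constant in \eqref{eq:K} is far too large for practical use. We also do not claim that the dependence of \eqref{eq:K} on $\delta$ or on $M$ is optimal, and the factor $\log(1/\alpha)$ has been shown to be necessary only for Euclidean balls.

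Another question concerns the noise distribution. The identity in Lemma~\ref{lm:honest} holds for any known positive noise density. The bound on the radius, however, uses the fact that a Gaussian posterior is tilted linearly when the data are moved. It would be interesting to know for which other distributions the price of honesty is additive.

\appendix
\section{Proofs}\label{sec:proof}

We assume \eqref{eq:scale} through the proof of Theorem~\ref{thm:main}. In particular, the eigenvalues of $B$ lie in $[0,1]$.

\begin{proof}[Proof of Lemma~\ref{lm:honest}]
For fixed $\mu$, the map $y\mapsto x=y_\mu^u$ is an affine bijection with Jacobian $\det(\bfI_n+uB)$. By Tonelli's theorem,
\[
\E_\theta E_u(\theta;y)=\int\!\!\int\phi(x-\theta)\frac{\phi(x-\mu)}{m(x)}\,dx\,\pi(d\mu)=\int\phi(x-\theta)\,dx=1 .
\]
Since $\ell\ge8$, we have $\ell_j\ge\ell+j$ and $\sum_je^{-\ell_j}\le2e^{-\ell}$. Lemma~1 of \citet{Laurent00} gives
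$\Prob\{\|\veps\|_B^2>\tr B+2\sqrt\ell+2\ell\}\le e^{-\ell}$.
By Markov's inequality, the probability of missing $\theta$ is therefore at most $3e^{-\ell}\le\alpha$.

Write $z=y-\mu$ and $\kappa_u(z)=u\|z\|_B^2+u^2\|Bz\|^2/2$. Expanding the Gaussian density gives
\[
\frac{\phi(y_\mu^u-\theta)}{\phi(y-\theta)}=\exp\{u\langle y-\mu,\theta-\mu\rangle_B-\kappa_u(z)\}.
\]
Taking $\theta=\mu$ gives $\phi(y_\mu^u-\mu)=\phi(y-\mu)e^{-\kappa_u(z)}$. Integrating $\theta$ against $\Pi_y$ gives $m(y_\mu^u)=m(y)e^{\Lambda(u)-\kappa_u(z)}$. Hence
\begin{align}\label{eq:eform}
E_u(\theta;y)=\int\exp\big\{u\langle y-\mu,\theta-\mu\rangle_B-\Lambda(u;\mu,y)+\omega_u(y-\mu)\big\}\,\Pi_y(d\mu),
\end{align}
where $\omega_u(z)=\log\det(\bfI_n+uB)-\kappa_u(z)$. The right side is convex in $\theta$, so $S_\pi(y)$ is convex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sandwich}]
All the posterior integrals below are finite. Indeed, $\Pi_y$ has moments of every order, and Jensen's inequality gives $\exp\{\|\bmu(x)-x\|^2/2\}\le\phi(0)/m(x)$, so $\bmu(x)$ grows at most linearly in $x$.

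Fix $y$ and $j$, and put $u=u_j$. Let $G$ be any Borel set with $\Pi_y(G)\ge e^{-\ell_j}$, and let $\nu=\Pi_y(\cdot\mid G)$. Write $\nu[\,\cdot\,]$ for an average over $\mu\sim\nu$, and set $c=\nu[\mu]$ and $v=\nu[\|\mu-c\|_B^2]$. For every $\theta$,
\begin{align}\label{eq:bilinear}
\nu\big[\langle y-\mu,\theta-\mu\rangle_B\big]=\langle y-c,\theta-c\rangle_B+v .
\end{align}
Restrict the integral defining $\Lambda(-u)$ to $G$ and apply Jensen's inequality. Together with \eqref{eq:convex}, this gives, for each $\mu$,
\[
-uD(-u;\mu,y)\ge\Lambda(-u;\mu,y)\ge-\ell_j-u\langle y-\mu,c-\mu\rangle_B .
\]
Averaging over $\nu$ and using \eqref{eq:bilinear} with $\theta=c$, we obtain
\begin{align}\label{eq:vlower}
v\ge\nu[D(-u)]-b_j .
\end{align}

To prove \eqref{eq:below}, also fix the auxiliary randomness of $\hmu$. Take $j=0$ and
\[
G=\{\mu:\|\hmu-\mu\|_B^2<D(-u_0;\mu,y)-b_0\}.
\]
If $\Pi_y(G)\ge e^{-\ell}$, then $v\le\nu[\|\hmu-\mu\|_B^2]<\nu[D(-u_0)]-b_0$, which contradicts \eqref{eq:vlower}. So $\Pi_y(G)<e^{-\ell}$, and averaging over $y$ proves \eqref{eq:below}.

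For \eqref{eq:above}, return to a general $G$ and $j$, and let $\theta\in S_\pi(y)$. Put $q=\|y-\mu\|_B^2-\tr B$ and $h=1+\|B(y-\mu)\|^2$, so that $\zeta=q+h$ at the true mean. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we have $\omega_u(y-\mu)\ge-uq-u^2h/2$. Restrict \eqref{eq:eform} to $G$ and use Jensen's inequality, \eqref{eq:convex} and \eqref{eq:bilinear}. This yields
\[
\ell_j\ge\log E_u(\theta;y)\ge-\ell_j+u\big\{\langle y-c,\theta-c\rangle_B+v\big\}-u\,\nu[D(u)+q+h/2],
\]
and hence
\[
\langle y-c,\theta-c\rangle_B\le2b_j-v+\nu[D(u)+q+h/2].
\]
We also have $\|y-c\|_B^2=\tr B+\nu[q]-v$ and $\|y-\theta\|_B^2\le\tr B+4\ell$. Therefore,
\begin{align*}
\|\theta-c\|_B^2&=\|y-\theta\|_B^2-\|y-c\|_B^2+2\langle y-c,\theta-c\rangle_B\\
&\le4\ell+4b_j-v+\nu[2D(u)+q+h]\ \le\ \nu[U_j],
\end{align*}
where the last step uses \eqref{eq:vlower} and
\[
U_j=2D(u_j)-D(-u_j)+5b_j+4\ell+q+h .
\]
If $S_\pi(y)$ is nonempty, it follows that $\rho^2(y)\le\nu[U_j]$. This inequality fails for $G=\{\mu:U_j<\rho^2(y)\}$, so that set has posterior mass below $e^{-\ell_j}$. Averaging over $y$ proves \eqref{eq:above}.
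\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cross}]
Let $w(z)=\bmu(\mu+z)-\mu$. For $|u|\le1/2$, define
\[
F_u(z)=\langle(\bfI_n+uB)^{-1}z,\ w(z)\rangle_B,
\]
so that $D(u)=F_u((\bfI_n+uB)\veps)$. If $\lambda_i$ are the eigenvalues of $B$, the Kullback--Leibler divergence of the law of $(\bfI_n+uB)\veps$ from that of $\veps$ is
\[
\sum_i\{u^2\lambda_i^2/2+u\lambda_i-\log(1+u\lambda_i)\}\le3u^2/2 .
\]
By Pinsker's inequality, their total variation distance is at most $|u|$.

Since $w(\veps)=\veps-\E(\veps\mid y)$, we have $\E\|Bw(\veps)\|^2\le\E\|B\veps\|^2=1$. Thus
\[
\E|F_u(\veps)-F_0(\veps)|=|u|\,\E\big|\{(\bfI_n+uB)^{-1}B\veps\}^\trans Bw(\veps)\big|\le2|u| .
\]
Let $\psi(x)=\min(1,x_+)$, which is $1$-Lipschitz with values in $[0,1]$. Apply the total variation bound conditionally on $(\mu,\tau)$, and then the last display. We get
\[
\big|\E\psi(D(u)-\tau)-\E\psi(D(0)-\tau)\big|\le3|u| .
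\]
For $u>0$, the variable $\psi(D(u)-\tau)-\psi(D(-u)-\tau)$ therefore has mean at most $6u$. It is nonnegative because $D$ is nondecreasing, and it equals one on the event in the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
We first specify the ball. Let $r_0^2=\tr B+4\ell$,\[
\mathcal X=\{x\in\mathrm{range}(B):\|x\|_B\le r_0\},\qquad
r(y,x)=\sup_{\theta\in S_\pi(y)}\|\theta-y-x\|_B .
\]
The set $\mathcal X$ is compact and convex, and $S_\pi(y)\subseteq y+\mathcal X+\ker B$. Projecting a center onto this last set in the seminorm $\|\cdot\|_B$ does not increase its distance to any point of $S_\pi(y)$. Hence $\rho(y)=\inf_{x\in\mathcal X}r(y,x)$. The function $r$ is continuous in $x$. It is Lebesgue measurable in $y$, since its strict superlevel sets at nonnegative levels are projections of Borel sets. Let $x(y)$ be the first point of a fixed dense sequence in $\mathcal X$ with $r^2(y,x)\le\rho^2(y)+1$. We take the center $y+x(y)$ and the radius $\hr_\pi=r(y,x(y))\le2r_0$. Honesty follows from Lemma~\ref{lm:honest}.

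Write $Y(u)=D(u)-T$. We discard the following events.
\begin{itemize}
\item The event in \eqref{eq:below} for each of the $M$ estimators, and the event in \eqref{eq:above} for each $j$. Their total probability is at most $(M+2)e^{-\ell}\le\delta/4$.
\item The event $\{\zeta>14/\delta\}$. Its probability is at most $\delta/4$, since $\E|\zeta|\le\sqrt2+2$.
\item The event $\{Y(-u_0)\le b_0,\ Y(u_0)\ge b_0+1\}$ and, for each $j\ge0$, the event
\[
\{Y(-u_j)\le-10b_{j+1},\ Y(u_j)\ge-10b_{j+1}+1\}.
\]
By Lemma~\ref{lm:cross}, their total probability is at most $6u_0+6\sum_ju_j=30u_0=\delta/2$.
\end{itemize}
Suppose that none of these occurs and that some $\hmu_i$ has loss at most $T$. Then $T\ge0$, so there is nothing to prove if $S_\pi(y)$ is empty. Otherwise, \eqref{eq:below} gives $Y(-u_0)\le b_0$, and hence $Y(u_0)<b_0+1$. By \eqref{eq:above}, for every $j$,
\begin{align}\label{eq:excess}
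\rho^2-T\le\{2Y(u_j)-Y(-u_j)+5b_j\}+4\ell+14/\delta .
\end{align}
Let $j$ be the smallest index with $Y(-u_j)>-10b_{j+1}=-15b_j$. It exists because $Y(-u_j)\ge Y(-u_0)$ and $b_j\to\infty$.

If $j=0$, the term in braces in \eqref{eq:excess} is at most $2(b_0+1)+15b_0+5b_0=22b_0+2$. If $j\ge1$, then $Y(-u_{j-1})\le-10b_j$, so $Y(u_j)\le Y(u_{j-1})<-10b_j+1$. The term in braces is then at most $-20b_j+2+15b_j+5b_j=2$. In both cases,
\[
\hr_\pi^2-T\le22b_0+3+4\ell+14/\delta\le1400\,\ell/\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal A=\mathcal X\times[0,2r_0]$, where $(x,r)\in\mathcal A$ stands for the ball with center $y+x$ and radius $r$. A randomized ball is a Markov kernel $Q$ from $\R^n$ to the compact space $\mathcal A$. We identify kernels that agree for almost every $y$. Give them the weakest topology in which
\[
Q\mapsto\int\!\!\int g(y,a)\,Q(y,da)\,dy
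\]
is continuous for every $g\in L^1(\R^n;C(\mathcal A))$. The kernels form a weak-$*$ closed subset of the unit ball of the dual of this space, so they form a compact set.

For each $\mu$, the probability of missing $\mu$ is affine in $Q$. It is also lower semicontinuous, because the indicator of $\{\|y+x-\mu\|_B>r\}$ is an increasing limit of bounded continuous functions. The set $\mathcal Q$ of honest kernels is therefore compact and convex. It contains every $\cset_\pi$. By the same reasoning, each function
\[
\Phi_{\mu,t}(Q)=\int\phi(y-\mu)\,\Prob\Big\{\min_i\|\hmu_i-\mu\|_B^2\le t\,\Big|\,y\Big\}\,
Q\big(y,\{r^2>t+K\}\big)\,dy
\]
is affine and lower semicontinuous. We need a point in all the closed sets $\{Q\in\mathcal Q:\Phi_{\mu,t}(Q)\le\delta\}$. By compactness, it suffices to treat finitely many pairs $(\mu_l,t_l)$, $l\le N$.

The set $\{(\Phi_{\mu_l,t_l}(Q))_{l\le N}:Q\in\mathcal Q\}+[0,\infty)^N$ is convex and closed. Suppose it does not contain $(\delta,\ldots,\delta)$. A separating hyperplane then gives a probability vector $(p_l)$ with
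\[
\sum_lp_l\,\Phi_{\mu_l,t_l}(Q)>\delta\qquad\text{for all }Q\in\mathcal Q .
\]
This contradicts Theorem~\ref{thm:prior}, applied with $(\mu,T)=(\mu_l,t_l)$ with probability $p_l$. Undoing the rescaling \eqref{eq:scale} gives \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
If an honest ball has $\Prob_\mu\{\hr^2>t\}\le\gamma$ on $\Theta$, its center has $\Prob_\mu\{L>t\}\le\gamma+\alpha$ on $\Theta$. Conversely, if an estimator has $\Prob_\mu\{L>t\}\le\gamma-\delta$ on $\Theta$, the ball of Theorem~\ref{thm:main} has $\Prob_\mu\{\hr^2>t+K\}\le\gamma$ on $\Theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regression}]
Take $\sigma=1$ and apply Theorem~\ref{thm:main} to the estimators $\hmu_{\hat A_i}$ with $t=R_A(\mu)+K$. Since $K\ge12n^{-1/2}/\delta$, Markov's inequality shows that it is enough to prove, for fixed $A$,
\begin{align}\label{eq:stein}
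\E\big|\|\hmu_A-\mu\|^2-nR_A(\mu)\big|\le12\sqrt n .
\end{align}
The projection contributes at most $\E|\chi_k^2-k|\le\sqrt{2n}$. If $N=n-k\ge1$, put
\[
S=\|y_\perp\|^2,\qquad S_0=N+\|\mu_\perp\|^2,\qquad \lambda=N/S_0,\qquad \hat\lambda=N/\max(S,N).
\]
The variable $\|(1-\lambda)y_\perp-\mu_\perp\|^2$ has mean $N\|\mu_\perp\|^2/S_0\le N$ and variance at most $2N+4\lambda^2\|\mu_\perp\|^2\le6N$. Moreover,
\[
\E\|(\hat\lambda-\lambda)y_\perp\|^2\le\E(S-S_0)^2/S_0\le4 .
\]
By the Cauchy--Schwarz inequality, replacing $\lambda$ by $\hat\lambda$ changes the squared error by at most $4\sqrt N+4$ in absolute mean. Adding these terms proves \eqref{eq:stein}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:steep}]
Draw $N_0=\lceil2^{d/2}\rceil$ independent vectors $x_i\sim\dnorm_d(0,\bfI_d)$. Let $J$ be uniform on $\{1,\ldots,N_0\}$, and put $y_\gamma=\sqrt\gamma\,x_J+\veps$. For given vectors $(x_i)$, let $H(\gamma)$ be the conditional entropy of $J$ given $y_\gamma$. The first and second derivatives of the mutual information in the Gaussian channel \citep{Guo05,Payaro09} give
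\begin{align}\label{eq:immse}
H'(\gamma)=-\tfrac12\E\tr\Cov(x_J\mid y_\gamma),\qquad
H''(\gamma)=\tfrac12\E\tr\{\Cov(x_J\mid y_\gamma)^2\}.
\end{align}

Let $\bar H$ be the average of $H$ over $(x_i)$. The information about $J$ given $(x_i)$ is at most $I(x_J;y_\gamma)=(d/2)\log(1+\gamma)$. Hence $\bar H(1-\tau)\ge d\tau/4$ for $0<\tau<1$. Jensen's inequality, applied to the vectors other than $x_J$, gives
\[
\bar H(1)=\E\log\sum_i\frac{\phi(y_1-x_i)}{\phi(\veps)}
\le\E\log\left(1+e^{\|\veps\|^2/2-\|y_1\|^2/4}\right)\le\log2+\tfrac12\sqrt{d/2}\le\sqrt d,
\]
because the exponent has mean zero and variance $d/2$. With $\tau=16/\sqrt d\le1/2$, it follows that
\[
\bar H(1-\tau)-2\bar H(1)+\bar H(1+\tau)\ge2\sqrt d .
\]
Fix vectors $(x_i)$ for which $H$ satisfies the same inequality. Then $H''(\gamma)\ge d^{3/2}/128$ for some $\gamma\in[1/2,3/2]$. Take the law of $\sqrt\gamma\,x_J$ as the prior, and write $\Sigma=\Cov(\mu\mid y)$. By \eqref{eq:immse},
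\begin{align}\label{eq:trace}
\E\tr\Sigma^2\ge d^{3/2}/256 .
\end{align}

Let $g=\log m$. Then $\nabla g=\bmu(y)-y$, $\nabla^2g=\Sigma-\bfI_d$ and $\Delta g=V-d$. Put
\[
W=\Delta m/m=\Delta g+\|\nabla g\|^2=\E(\|\veps\|^2-d\mid y),
\]
so that $\E W=0$ and $\E W^2\le2d$. Integrate the identity
$\frac12\Delta\|\nabla g\|^2=\|\nabla^2g\|_F^2+\nabla g^\trans\nabla\Delta g$
against $m$. Integration by parts, which is valid because the prior has finite support, gives
\[
\E\|\Sigma-\bfI_d\|_F^2=\E\big[W(\Delta g+\tfrac12\|\nabla g\|^2)\big]=\tfrac12\E[WV]+\tfrac12\E W^2 .
\]
Since $\E V\le d$, \eqref{eq:trace} implies $\E[WV]\ge2\E\tr\Sigma^2-4d\ge d^{3/2}/256$. This is the first assertion.

Another integration by parts gives
\[
\E[\nabla g^\trans\Sigma\nabla g]\ge\E[\nabla g^\trans\nabla^2g\,\nabla g]
=-\tfrac12\E[W\|\nabla g\|^2]=\tfrac12\E[WV]-\tfrac12\E W^2\ge d^{3/2}/1024 .
\]
With $w=\bmu(y)-\mu$ we have $\veps=w-\nabla g$, so $\|w\|^2=2w^\trans\nabla g+\|\veps\|^2-\|\nabla g\|^2$. By the triangle inequality,
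\[
\{\E\Var(\|w\|^2\mid y)\}^{1/2}\ge d^{3/4}/16-\sqrt{2d}\ge d^{3/4}/64 .
\]
This is the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Assume \eqref{eq:scale} and take $\hmu\equiv0$, whose loss vanishes at $\mu=0$. Let $\theta\sim\dnorm_n(0,B/5)$. The divergence of the law of $\theta+\veps$ from that of $\veps$ is at most $1/100$, so their total variation distance is at most $0.1$. Also,
\[
\Prob\{\|\theta\|_B^2\le1/500\}\le e\,\E e^{-500\|\theta\|_B^2}\le e/\sqrt{200}<0.2 .
\]
For an honest ball, consider the event $\{0\in\cset,\ \hr^2\le1/2000\}$. On this event every point of $\cset$ has squared seminorm at most $1/500$. Its probability is therefore at most $\alpha+0.2$ under the mixture, and at most $\alpha+0.3$ under $\Prob_0$. Thus $\Prob_0\{\hr^2\le1/2000\}\le2\alpha+0.3\le1/2$, and \eqref{eq:cdf} fails at $\mu=0$, $t=0$ for $K\le1/2000$.

(b) Take $\sigma=1$ and use the unnormalized Euclidean norm. We must show that the price is at least a constant times $\min\{n,\sqrt n\log(1/\alpha)\}$.

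{\em Step 1: One block.}
Use the prior of Lemma~\ref{lm:steep} on $\R^d$. Let $0<u\le1/(3\sqrt d)$, $a=(1+u)^2-1\in[2u,3u]$ and $y'=\mu+(1+u)\veps$. The likelihood ratio $R$ of the law of $(1+u)\veps$ to that of $\veps$ satisfies
\[
\E\big\{R-1-\tfrac a2(\|\veps\|^2-d)\big\}^2=(1-a^2)^{-d/2}-1-a^2d/2\le Cu^4d^2 .
\]
So for any square integrable $f(\mu,\veps)$, with $\|f\|_2^2=\E f^2$,
\begin{align}\label{eq:taylor}
\Big|\E f(\mu,(1+u)\veps)-\E f-\tfrac a2\E\big[f\cdot(\|\veps\|^2-d)\big]\Big|\le Cu^2d\,\|f\|_2 .
\end{align}
In particular, the dilation changes the mean of $f$ by at most $Cu\sqrt d\,\|f\|_2$.

Put $w=\bmu(y)-\mu=\veps-\E(\veps\mid y)$ and $V_4(y)=\E(\|w\|^4\mid y)\ge V^2(y)$. Since $\E\|w\|^8\le Cd^4$, the variables $V$, $\|w\|^2$ and $\veps^\trans w$ have $L^2$ norms at most $Cd$, and $V_4$ has $L^2$ norm at most $Cd^2$. By \eqref{eq:taylor} and Lemma~\ref{lm:steep}, there is a $c_2\in(0,1/3]$ such that, whenever $u\sqrt d\le c_2$,
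\begin{align}\label{eq:block}
\E V(y')\ge\E V(y)+\tfrac12c_1ud^{3/2},\qquad \E V_4(y')\le Cd^2,\qquad
\E\KL(\Pi_{y'}\|\Pi_y)\le Cu^2d^{3/2}.
\end{align}
For the last bound, note that the posteriors form an exponential family in $y$. The sum of the two divergences between $\Pi_{y'}$ and $\Pi_y$ is therefore
\[
(y'-y)^\trans\{\bmu(y')-\bmu(y)\}=u\left\{\frac{f(\mu,(1+u)\veps)}{1+u}-f(\mu,\veps)\right\},\qquad f=\veps^\trans w,
\]
and \eqref{eq:taylor} applies.

{\em Step 2: Independent blocks.}
Let $\mu\in\R^n$ consist of $N=\lfloor n/d\rfloor$ independent blocks from this prior, followed by zeros. From now on $y$, $y'$, $\Pi_y$ and $V$ refer to the full vector. Take $\hmu=\bmu(y)$, and put
\[
v_0=\E L=\E V(y),\qquad \eta=\sqrt N\,d,\qquad u=\kappa/\sqrt{Nd},
\]
where the constant $\kappa$ is chosen below. Assume $N\ge N_1:=\lceil(\kappa/c_2)^2\rceil$, so that \eqref{eq:block} holds. Let $\Gamma^2$ be the sum of $V_4$ over the blocks of $y'$.

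By the Chebyshev and Markov inequalities, there is a $C_1$, not depending on $\kappa$, such that $\Prob\{L\le t\}\ge0.95$ for $t=v_0+C_1\eta$, and such that the event
\[
\mathcal G=\left\{V(y')\ge v_0+(\tfrac12c_1\kappa-C_1)\eta,\quad \Gamma\le C_1\eta,\quad
\KL(\Pi_{y'}\|\Pi_y)\le C_1\kappa^2\sqrt d\right\}
\]
has probability at least $0.85$. Choose $\kappa$ so that $c_1\kappa/2=8C_1+2$. Then $V(y')-6\Gamma\ge t+2\eta$ on $\mathcal G$.

{\em Step 3: Small balls miss too much posterior mass.}
Fix $y'$ and a center $c$. Let $\theta\sim\Pi_{y'}$ and $x=\theta-\bmu(y')$. For a unit vector $e$ parallel to $\bmu(y')-c$,
\begin{align}\label{eq:center}
\|\theta-c\|^2\ge\|x\|^2-(e^\trans x)^2 .
\end{align}
The blocks of $x$ are independent and centered. Hence $\|x\|^2$ has mean $V(y')$ and variance at most $\Gamma^2$, and $\E(e^\trans x)^2\le\Gamma$. It follows that $\|\theta-c\|^2\ge V(y')-6\Gamma$ with probability at least $1/2$. On $\mathcal G\cap\{\hr^2\le t+\eta\}$ we therefore have $\Pi_{y'}(\cset^c)\ge1/2$. The inequality
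\[
\Pi_{y'}(\cset^c)\log\frac1{\Pi_y(\cset^c)}\le\KL(\Pi_{y'}\|\Pi_y)+\log2
\]
then gives $\Pi_y(\cset^c)\ge\frac14\exp(-2C_1\kappa^2\sqrt d)$. Honesty implies $\E\,\Pi_y(\cset^c)\le\alpha$, so
\[
\Prob\{\hr^2\le t+\eta\}\le0.15+4\alpha\exp(2C_1\kappa^2\sqrt d)\le0.2,
\]
provided that $\log(1/\alpha)\ge C_2\sqrt d$, where $C_2=2C_1\kappa^2+\log80$. For every honest ball, some $\mu$ in the support of the prior thus satisfies
\[
\Prob_\mu\{L\le t\}-\Prob_\mu\{\hr^2\le t+\eta\}\ge3/4 .
\]
So the price is at least $\eta\ge\sqrt{nd/2}$.

Now choose $d=\lfloor\min\{C_2^{-2}\log^2(1/\alpha),\ n/N_1\}\rfloor$. If $d\ge d_0$, this proves (b). If $d<d_0$, then $\min\{n,\sqrt n\log(1/\alpha)\}\le C\sqrt n$, and (b) follows from (a).

The upper bound in \eqref{eq:price} follows from Theorem~\ref{thm:main} and from the $\chi^2$ ball around $y$, whose normalized squared radius is at most $5\sigma^2$ when $\alpha\ge e^{-n}$.
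\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pathwise}]
Again take $\sigma=1$ and use the unnormalized norm. Let $\tau_d^2\ge c_1d^{3/2}$ be the expected conditional variance in Lemma~\ref{lm:steep}, and fix $d\ge d_0$ so large that $a\sqrt d/\tau_d\le0.1$. Use the product prior with $N=\lfloor n/d\rfloor$ blocks and $\hmu=\bmu(y)$, and let $n\to\infty$.

Given $y$, the loss $L$ is a sum of $N$ independent and uniformly bounded terms, with mean $V(y)$. Its conditional variance divided by $N$ tends to $\tau_d^2$ in probability. By the Berry--Esseen theorem, the conditional law of $(L-V)/(\tau_d\sqrt N)$ converges in probability to the standard normal law. Thus
\[
\liminf_n\Prob\{L<V-a\sqrt n\}\ge\Prob\{\dnorm(0,1)<-0.1\}>0.46 .
\]
Apply \eqref{eq:center} to $\Pi_y$. The conditional mean of $(e^\trans x)^2$ is bounded uniformly in $e$, $y$ and $n$. Hence, with probability tending to one, every ball of squared radius at most $V(y)$ misses posterior mass at least $1/2-o(1)$. Honesty gives $\Prob\{\hr^2\le V\}\le2\alpha+o(1)$, uniformly over honest balls. Consequently,
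\[
\Prob\{\hr^2>L+a\sqrt n\}\ge0.26-o(1),
\]
and the same bound holds under $\Prob_\mu$ for some $\mu$ in the support of the prior.
\end{proof}

\end{document}
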